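\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\alg}{\mathit{ALG}}

\begin{document}

\title{Per-Agent Stability in Online Coalition Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online coalition formation, agents arrive one at a time and are placed into coalitions for good.
Bullinger and Romen showed that, for most stability concepts in additively separable hedonic games, no algorithm outputs a stable partition with probability bounded away from zero.
Under that criterion, one dissatisfied agent is enough for failure.
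We ask what can be promised to each agent separately when the instance is fixed in advance.
For contractual individual stability in arbitrary additively separable games, and for contractual Nash stability in symmetric ones, every agent can be left without a deviation with probability $1/2$.
This constant is optimal, even for the expected fraction of such agents.
For individual stability, Nash stability, the core, and Pareto optimality, no positive fraction can be guaranteed in symmetric games with unrestricted utilities.
In particular, every randomized algorithm can be held to an expected $O(n\log\log n/\log n)$ out of $n$ agents without an individual deviation, and to $O(\sqrt n\log n)$ without a Nash deviation.
Altogether, we determine the optimal per-agent guarantee for symmetric games in 22 of the 25 negative cases of Bullinger and Romen.
\end{abstract}

\section{Introduction}\label{sec:intro}

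When people are divided into teams, a basic goal is that nobody has both a reason and the permission to move elsewhere.
Hedonic games \citep{DrGr80} make this goal precise.
We study additively separable hedonic games (ASHGs), in which an agent values a coalition by summing up their values for its members.
If these values are symmetric, then some partition admits no profitable move by any single agent \citep{BoJa02}.

Such a partition may be out of reach if the agents arrive over time and must be placed on arrival.
\citet{BuRo25} examine seven solution concepts in five classes of ASHGs.
In ten of the 35 combinations, they give a deterministic online algorithm.
In the other 25, they prove that the worst-case success probability of every randomized algorithm is zero, even for symmetric games.

These theorems show that someone will have a deviation, but they say little about how widespread the instability is.
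For example, on the instances that Bullinger and Romen use against individual stability, an online algorithm can leave all but one agent without a deviation.
Their results are therefore compatible with individual stability being achievable for the great majority of agents.

We investigate how far such a relaxation can go.
Call an agent \emph{content} if they have no deviation of the kind under consideration.
The \emph{per-agent guarantee} of an algorithm is the largest $p$ such that, in every instance, each agent is content with probability at least~$p$.
Such an algorithm makes at least $pn$ of the $n$ agents content in expectation.
Table~\ref{tab:overview} lists the optimal guarantees.

\begin{table}
\caption{Optimal per-agent guarantees for symmetric games; see Section~\ref{sec:prelims} for definitions.
The entries~$1$ are due to \citet{BuRo25}.
In every other cell, they show that the probability of making all agents content at once cannot be bounded away from zero.}
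\label{tab:overview}
\centering\small
\begin{tabular}{llllll}
\toprule
 & strict & FENG & FEG & AFG & AEG\\
Utility values & $\mathbb Q\setminus\{0\}$ & $\{1,0,-1\}$ & $\{1,-1\}$ & $\{n,-1\}$ & $\{1,-n\}$\\
\midrule
NS & $0$ (Th.~\ref{thm:NScount}) & $0$ (Th.~\ref{thm:NStwo}) & $0$ (Th.~\ref{thm:NStwo}) & $1/2$ (Th.~\ref{thm:CNS}) & $0$ (Th.~\ref{thm:IS})\\
IS & $0$ (Th.~\ref{thm:IS}) & open & open & $\ge 1/2$ (Th.~\ref{thm:CNS}) & $0$ (Th.~\ref{thm:IS})\\
CNS & $1/2$ (Th.~\ref{thm:CNS}) & $1/2$ (Th.~\ref{thm:CNS}, \ref{thm:CISupper}) & $1$ & $1/2$ (Th.~\ref{thm:CNS}) & $1$\\
CIS & $1$ & $1/2$ (Th.~\ref{thm:CISalg}, \ref{thm:CISupper}) & $1$ & $1$ & $1$\\
SCR & $0$ (Th.~\ref{thm:core}) & $0$ (Th.~\ref{thm:core}) & $0$ (Th.~\ref{thm:core}) & $0$ (Th.~\ref{thm:coreAFG}) & $0$ (Th.~\ref{thm:core})\\
CR & $0$ (Th.~\ref{thm:core}) & $0$ (Th.~\ref{thm:core}) & $0$ (Th.~\ref{thm:core}) & $0$ (Th.~\ref{thm:coreAFG}) & $0$ (Th.~\ref{thm:core})\\
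PO & $1$ & $0$ (Th.~\ref{thm:PO}) & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

For the two contractual concepts, the answer is one half.
We give an algorithm with this guarantee for contractual individual stability in all ASHGs, symmetric or not.
For contractual Nash stability in symmetric games, a single coin flip suffices.
No algorithm can guarantee more than $n/2+\sqrt n+1$ and $n/2+1$ content agents in expectation, respectively.
Randomization makes no difference in the classification by Bullinger and Romen, but it is decisive here: for contractual Nash stability, every deterministic algorithm can be held to two content agents.

For the other concepts, there are symmetric games in which almost everybody fails to be content.
Our main construction concerns individual stability.
It hides the agents in a tree so that making them content is, up to a small error, possible at only one node of each root-to-leaf path.
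With large utility values, this leaves an expected $O(n\log\log n/\log n)$ content agents.
The same tree shows that the per-agent guarantee is zero for individual stability in aversion-to-enemies games, and for Nash stability with any two fixed utility values of opposite sign.
Further constructions bound the expected number of content agents by $O(\sqrt n\log n)$ for Nash stability, again with large utilities, and by $O(n^{2/3})$ for the core and for Pareto optimality.

All of our impossibilities hold even if the algorithm knows $n$.
Moreover, each uses only games in which an offline algorithm could make every agent content.

\section{Related Work}

We discuss first the literature on hedonic games and then related measures of instability for online matching.

Hedonic games go back to \citet{DrGr80}, and \citet{BoJa02} study stability in ASHGs.
The classes based on appreciation of friends and aversion to enemies are due to \citet{DBHS06}.
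\citet{SuDi07} introduce contractual Nash stability and derive existence from mutual friendship.
Our coin flip rests on the same observation, namely that a friend vetoes one's departure.

\citet{FMM+21} initiated the study of online coalition formation with the objective of social welfare.
Later work treats random arrival and the dissolution of coalitions \citep{BuRo23,BRS25}, as well as delayed assignments \citep{Cohe26}.
The closest work to ours is by \citet{BuRo25}, whose model and game classes we adopt.
Our bounds for the contractual concepts enlarge their three-agent examples, in which the last arrival reveals whether the earlier agents should have been together.
We also build on their idea of hiding the right partner among indistinguishable agents.
We are not aware of earlier per-agent guarantees for stability in this model.

In online matching, it is an established approach to count violations of stability.
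\citet{KMV94} show that randomized online algorithms for stable marriage produce $\Omega(n^2)$ blocking pairs in the worst case.
\citet{BEF+19} maximize the number of matched jobs or applicants that belong to no blocking pair.
The number of content agents is the counterpart of their objective for hedonic games.
\citet{MGG25} quantify stability in online assignment games, where prices are available.
Finally, the use of hidden random labels to plant a good partition is familiar from lower bounds for online graph coloring \citep{HaSz94}.

\section{Preliminaries}\label{sec:prelims}

We write $[k]:=\{1,\dots,k\}$.

\subsection{Additively Separable Hedonic Games}

An \emph{ASHG} consists of a set $N$ of $n$ agents and utilities $u_i(j)\in\mathbb Q$ for $i,j\in N$, where $u_i(i)=0$.
Agent $i$ has utility $u_i(C):=\sum_{j\in C}u_i(j)$ for a coalition $C\ni i$.
For a partition $\pi$ of $N$, we denote the coalition of $i$ by $\pi(i)$ and set $u_i(\pi):=u_i(\pi(i))$.
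The partition that $\pi$ induces on $A\subseteq N$ is $\pi[A]$.

A game is \emph{strict} if $u_i(j)\ne0$ for all $i\ne j$.
It is \emph{symmetric} if always $u_i(j)=u_j(i)$, in which case we write $u(i,j)$.
Agent $j$ is a \emph{friend} of $i$ if $u_i(j)>0$ and an \emph{enemy} if $u_i(j)<0$.
In a \emph{$U$-ASHG}, all utilities between distinct agents lie in $U$.
The sets $\{n,-1\}$, $\{1,-n\}$, $\{1,-1\}$, and $\{1,0,-1\}$ define the \emph{appreciation-of-friends games} (AFGs), \emph{aversion-to-enemies games} (AEGs), \emph{friends-and-enemies games} (FEGs), and \emph{friends-enemies-and-neutrals games} (FENGs), respectively.

\subsection{Solution Concepts}

Suppose that agent $i$ strictly gains by moving from $\pi(i)$ to another coalition of $\pi$ or to a new singleton coalition.
This move is a \emph{Nash (NS) deviation}.
It is an \emph{individual (IS) deviation} if no member of the joined coalition has negative utility for $i$.
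It is a \emph{contractual (CNS) deviation} if no member of $\pi(i)$ has positive utility for $i$.
If both conditions hold, it is a \emph{contractual individual (CIS) deviation}.

A coalition $B$ \emph{blocks} $\pi$ if $u_j(B)>u_j(\pi)$ for all $j\in B$.
It \emph{weakly blocks} $\pi$ if none of its members loses and at least one gains.
A partition \emph{Pareto-dominates} $\pi$ if no agent loses and at least one gains.
We say that, in $\pi$, agent $i$ is
\begin{itemize}
\item \emph{$\alpha$-content}, for $\alpha\in\{\mathrm{NS},\mathrm{IS},\mathrm{CNS},\mathrm{CIS}\}$, if $i$ has no $\alpha$ deviation,
\item \emph{CR-content} if $i$ belongs to no blocking coalition,
\item \emph{SCR-content} if there is no weakly blocking coalition in which $i$ gains, and
\item \emph{PO-content} if there is no Pareto-dominating partition in which $i$ gains.
\end{itemize}
Requiring all agents to be content yields the four usual single-agent stability concepts, the core, the strict core, and Pareto optimality, respectively.
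The implications
\[
\mathrm{NS}\Rightarrow\mathrm{IS}\Rightarrow\mathrm{CIS},\qquad
\mathrm{NS}\Rightarrow\mathrm{CNS}\Rightarrow\mathrm{CIS},\qquad
\mathrm{SCR}\Rightarrow\mathrm{CR}
\]
hold agent by agent.
Every symmetric ASHG has a partition in which all agents are NS-content \citep{BoJa02}.

\subsection{Online Coalition Formation}

An \emph{instance} is a game $G$ with an arrival order $\sigma$.
When an agent arrives, an online algorithm sees the utilities among all agents present.
It then adds the newcomer to an existing coalition or opens a new one, and it never revises this decision.
The instance does not depend on the random choices of the algorithm.
In AFGs and AEGs, $n$ is the final number of agents.

For a class $\mathcal G$ of games, the \emph{per-agent $\alpha$ guarantee} of an algorithm $\alg$ is
\[
w_\alpha(\alg):=\inf_{G\in\mathcal G}\ \min_\sigma\ \min_{i\in N}\ \pr\bigl(i\text{ is $\alpha$-content in }\alg(G,\sigma)\bigr).
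\]
The guarantee $W_\alpha$ of \citet{BuRo25} has the quantifier over agents inside the probability, so $W_\alpha\le w_\alpha$.
They achieve $W_{\mathrm{CNS}}=1$ for symmetric $\{-y,x\}$-ASHGs with $y\ge x>0$, and $W_{\mathrm{PO}}=W_{\mathrm{CIS}}=1$ for strict ASHGs.

We use the principle of \citet{Yao77} in the following form.
Take a finitely supported random instance with a fixed agent set and order, and fixed weights $\lambda_i\ge0$.
Suppose that every deterministic algorithm satisfies $\sum_i\lambda_i\pr(i\text{ is content})\le\gamma$.
Then, by averaging, every randomized algorithm satisfies this inequality on some instance in the support.
Unit weights bound the expected number of content agents, and weights summing to one bound $w_\alpha$.
As the agent set is fixed, the argument also covers algorithms that know $n$.

\section{Results}

We treat the contractual concepts first and then turn to the more demanding ones.
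Several proofs use the fact that a partition formed before random symbols are revealed cannot sort the agents by their symbols.

\begin{lemma}\label{lem:blind}
Fix a partition $\mathcal P$ of $m$ agents, and give every agent an independent uniform symbol from $[r]$.
Let $X_{P,c}$ be the number of agents in $P\in\mathcal P$ with symbol $c$.
Let $F\subseteq\mathcal P\times[r]$ be a random set, which may depend on the symbols.
If always $|F|\le q$ and every $P$ occurs in at most $h$ pairs of $F$, then
\[
\ex\Bigl[\sum_{(P,c)\in F}X_{P,c}\Bigr]\le\frac{hm}{r}+\sqrt{qm}.
\]
\end{lemma}

\begin{proof}
Let $Z:=\sum_{P,c}(X_{P,c}-|P|/r)^2$.
The variance of $X_{P,c}$ is at most $|P|/r$, so $\ex[Z]\le m$.
By the Cauchy--Schwarz inequality,
\[
\sum_{(P,c)\in F}X_{P,c}\le\sum_{(P,c)\in F}\frac{|P|}r+\sqrt{qZ}\le\frac{hm}r+\sqrt{qZ}.
\]
The lemma follows from $\ex[\sqrt Z]\le\sqrt m$.
\end{proof}

\subsection{Contractual Nash Stability}

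We first observe that deterministic algorithms gain almost nothing from counting content agents.

\begin{proposition}\label{prop:det}
For every deterministic online algorithm and every $n\ge2$, there is a symmetric AFG instance with $n$ agents on which at most two agents are CNS-content.
\end{proposition}

\begin{proof}
A set $A$ of $n-1$ mutual enemies arrives first.
Let $S\subseteq A$ consist of those who are alone at this point.
The last agent $b$ is a friend of exactly the agents in $S$.
Let $\pi$ be the output.

Every agent in $A\setminus S$ has negative utility and no friends, and thus has a CNS deviation to a singleton coalition.
Every agent in $S\setminus\pi(b)$ is still alone and would get utility at least $n-(n-2)>0$ by joining $b$.
Since $\pi(b)$ contains at most one agent of $S$, at most two agents are content.
\end{proof}

One random bit raises this number to $n/2$, and the algorithm does not even look at the utilities.
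In the worst case, looking at them is worth at most one further agent.

\begin{theorem}\label{thm:CNS}
The following statements hold.
\begin{enumerate}
\item There is an online algorithm with $w_{\mathrm{CNS}}\ge1/2$ for symmetric ASHGs and $w_{\mathrm{NS}}\ge1/2$ for AFGs.
\item For every randomized online algorithm and every $n\ge2$, there is a symmetric AFG instance with $n$ agents on which the expected number of CNS-content agents is at most $n/2+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, let a fair coin decide between putting all agents together and leaving all agents alone.
An agent without friends is NS-content when alone.
Now consider an agent who has a friend, and suppose that all agents are together.
In a symmetric game, the friend vetoes the agent's departure.
In an AFG, the agent has positive utility, while the only available move yields utility zero.

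For the second statement, let a set $A$ of $n-1$ mutual enemies arrive first.
The last agent $b$ is a friend of everybody or an enemy of everybody, with probability $1/2$ each.
Fix a deterministic algorithm with output $\pi$.
The number $s$ of singletons in $\pi[A]$ is the same in both cases.

If $b$ is an enemy of everybody, only agents who are alone are content, and there are at most $s+1$ of them.
If $b$ is a friend of everybody, every agent outside $\pi(b)$ has a CNS deviation to $\pi(b)$.
The number of content agents is then at most
\[
|\pi(b)|\le1+\max\{1,n-1-s\}\le n+1-s.
\]
The average of the two bounds is $n/2+1$, and Yao's principle applies.
\end{proof}

\subsection{Contractual Individual Stability and Pareto Optimality}

Without symmetry, the coin flip fails even for CIS.
An agent to whom everybody is indifferent may want to leave the grand coalition and also want to join somebody when alone.
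Nevertheless, the guarantee of one half can be recovered for CIS.

Call an agent \emph{wanted} if some earlier agent has positive utility for them.
Algorithm~\ref{alg:CIS} collects the wanted agents and a random half of the others in one coalition, the \emph{pool}.
All remaining agents choose greedily among the other coalitions, which we call \emph{side coalitions}.
Since wanted agents never enter a side coalition, later arrivals cannot make one side coalition more attractive than another that was chosen over it.

\begin{algorithm}
\caption{Per-agent contractual individual stability}\label{alg:CIS}
\begin{algorithmic}
\STATE Start with an empty pool $T$ and no side coalitions.
\FOR{each arriving agent $v$}
\STATE Toss an independent fair coin.
\IF{$v$ is wanted or the coin shows heads}
\STATE Add $v$ to $T$.
\ELSE
\STATE $\mathcal C_v\leftarrow\{\emptyset\}\cup\{C\colon C\text{ is a side coalition and }u_j(v)=0\text{ for all }j\in C\}$
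\STATE Add $v$ to some $C\in\mathcal C_v$ maximizing $u_v(C\cup\{v\})$, breaking ties by a fixed rule.
\STATE (Choosing $\emptyset$ opens a new side coalition.)
\ENDIF
\ENDFOR
\RETURN the side coalitions, together with $T$ if it is nonempty
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:CISalg}
Algorithm~\ref{alg:CIS} has $w_{\mathrm{CIS}}\ge1/2$ for the class of all ASHGs.
\end{theorem}

\begin{proof}
Fix an instance and an agent $v$.
The set of wanted agents depends only on the instance.
If $v$ is wanted, fix an earlier agent $j$ with $u_j(v)>0$.
Then $v$ is always in the pool, and $j$ is in the pool with probability at least $1/2$.
In that event, $j$ vetoes every move of $v$.

Now let $v$ be an agent who is not wanted, and condition on all coins except that of $v$.
This determines the set $T'$ of agents other than $v$ in the final pool.
It also determines the family $\mathcal C_v$ at the arrival of $v$, which we define regardless of the coin of $v$.
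Hence, the numbers
\[
t:=u_v(T'\cup\{v\})\qquad\text{and}\qquad g:=\max_{C\in\mathcal C_v}u_v(C\cup\{v\})\ge0
\]
are fixed.

We claim that, for either outcome of the coin, a CIS deviation of $v$ to a side coalition or a new singleton yields utility at most $g$.
This is clear for a singleton.
Let $C$ be a final side coalition that $v$ is permitted to join, and let $C'$ consist of its members who arrived before $v$.
These members have nonnegative utility for $v$ because they permit the move, and nonpositive utility because $v$ is not wanted.
Thus, $C'\in\mathcal C_v$.
Every $j\in C\setminus C'$ arrived after $v$ and is not wanted, so $u_v(j)\le0$.
Therefore, $u_v(C\cup\{v\})\le u_v(C'\cup\{v\})\le g$.

If $t\ge g$ and the coin shows heads, then $v$ has utility $t$ and is content by the claim.
If $t<g$ and the coin shows tails, then $v$ obtains utility $g$ on arrival.
This value never changes, because $v$ has utility zero for everybody who joins later.
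Moving to the pool yields $t<g$, so $v$ is again content.
In both cases, one of the two outcomes of the coin makes $v$ content.
\end{proof}

Every prefix of an instance is itself an instance, so the guarantee holds after each arrival.
The constant cannot be improved, even under symmetry and on average over the agents.

\begin{theorem}\label{thm:CISupper}
For every randomized online algorithm and every $n\ge2$, there is a symmetric FENG instance with $n$ agents on which the expected number of CIS-content agents is at most $n/2+\sqrt n+1$.
\end{theorem}

\begin{proof}
A set $A$ of $n-1$ agents with utility zero for each other arrives first, followed by an agent $b$.
The values $u(a,b)$ for $a\in A$ are independent and uniform in $\{1,-1\}$.
Fix a deterministic algorithm with output $\pi$.
Then $\pi[A]$ does not depend on these values.

A friend of $b$ outside $\pi(b)$ has a CIS deviation to $\pi(b)$.
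An enemy of $b$ inside $\pi(b)$ has a CIS deviation to a singleton coalition.
Let $Y$ be the number of enemies of $b$, and let $D_P:=\sum_{a\in P}u(a,b)$ for $P\subseteq A$.
The number of content agents in $A$ is at most
\[
Y+D_{\pi(b)\cap A}\le Y+\Bigl(\sum_{P\in\pi[A]}D_P^2\Bigr)^{1/2}.
\]
Since $\ex[D_P^2]=|P|$ for every $P\in\pi[A]$, the expectation is at most $(n-1)/2+\sqrt{n-1}$.
We add one for $b$ and apply Yao's principle.
\end{proof}

Pareto optimality and CIS have identical rows in the classification by \citet{BuRo25}.
The per-agent guarantee separates them.

\begin{theorem}\label{thm:PO}
For every randomized online algorithm and every $n\ge8$, there is a symmetric FENG instance with $n$ agents on which the expected number of PO-content agents is $O(n^{2/3})$.
\end{theorem}

\begin{proof}
Let $r:=\lceil n^{1/3}\rceil$.
A set $A$ of $n-r$ agents arrives first, followed by \emph{hubs} $b_1,\dots,b_r$.
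Every agent in $A$ has an independent uniform symbol from $[r]$, and $A_c$ is the set of agents with symbol $c$.
Utilities are $0$ within $A$, they are $1$ between $A_c$ and $b_c$, and they are $-1$ for all other pairs.

The partition $\{A_c\cup\{b_c\}\colon c\in[r]\}$ gives every agent their maximum utility.
Hence, only agents with maximum utility can be PO-content.
In particular, the coalition of a content agent in $A_c$ contains $b_c$ and no other hub.

Fix a deterministic algorithm with output $\pi$.
The partition $\pi[A]$ does not depend on the symbols.
Let $F$ consist of the pairs $(\pi(b_c)\cap A,c)$ for which $\pi(b_c)$ meets $A$ and contains only one hub.
By Lemma~\ref{lem:blind} with $h=1$ and $q=r$, the expected number of content agents, including hubs, is at most $r+n/r+\sqrt{rn}=O(n^{2/3})$.
Yao's principle completes the proof.
\end{proof}

\subsection{Individual Stability}\label{sec:IS}

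So far, a few late agents were enough to upset many early ones.
Under individual stability, an algorithm can often neutralize such agents by placing them with somebody who vetoes all applicants.
We therefore use many rounds of arrivals and ensure that serving one round rules out serving the others.

A \emph{tree game} has parameters $r\ge2$ and $L\ge1$, and \emph{levels} $V_1,\dots,V_L$ of agents, which arrive in this order.
Their sizes satisfy $m_i:=|V_i|\ge r^{i+2}$, and we write $n_i:=m_1+\dots+m_i$.
We view the words in $[r]^i$ as the nodes of depth $i$ in the complete $r$-ary tree.
Every agent in $V_i$ is placed at an independent uniform node of depth~$i$.
Two distinct agents are friends if
\begin{itemize}
\item they are in the same level and their nodes have the same parent, or
\item they are in different levels and the node of the earlier agent is an ancestor of the node of the later one.
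\end{itemize}
All other pairs are enemies.
Utilities are symmetric, and the value of a pair depends only on the two levels and on whether the agents are friends.
We use four properties.
\begin{enumerate}
\item[(T1)] Agents at the same node are friends and have the same utility for every third agent.
\item[(T2)] If the node of $v$ is a proper ancestor of the node of $w$, then $w$ and all friends of $w$ other than $v$ are friends of $v$.
\item[(T3)] For an agent in a level later than $i$, all friends in $V_i$ are at a single node.
\item[(T4)] The game on $V_1\cup\dots\cup V_i$ does not depend on the last symbols of the nodes of the agents in $V_i$.
\end{enumerate}
Only (T2) needs an argument.
Let $v\in V_i$ and $w\in V_j$, and let $t\in V_k$ be a friend of $w$.
If $k\le i$, then the node of $t$ is a prefix of the node of $w$ and hence of the node of $v$.
If $k>i$, then the nodes of $t$ and $w$ agree in at least their first $i$ symbols (for $k=j$, use $j-1\ge i$), so the node of $v$ is an ancestor of the node of $t$.

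By (T1), if $v$ and $w$ are at the same node but in different coalitions, and $u_v(\pi)\le u_w(\pi)$, then
\begin{equation}\label{eq:twins}
u_v(\pi(w)\cup\{v\})=u_w(\pi)+u(v,w)>u_v(\pi).
\end{equation}
This will force the content agents at a node into a common coalition.
By (T4), however, an algorithm cannot tell them apart from the agents at sibling nodes when placing them.
The next lemma quantifies the consequence.

\begin{lemma}\label{lem:tree}
Let $\pi$ be the output of a deterministic algorithm on a tree game.
Let $O_i\subseteq S_i\subseteq V_i$ be random sets that always satisfy the following conditions.
\begin{enumerate}
\item Agents of $S_i$ at the same node are in the same coalition.
\item Every coalition contains agents of $O_i$ from at most $h$ nodes.
\end{enumerate}
Call a node of depth $i$ \emph{heavy} if it hosts at least $m_i/r^{i+1}$ agents of $S_i\setminus O_i$, and let $H_i$ be the number of such nodes.
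Then
\[
\frac{\ex[|S_i|]}{m_i}\le\frac{\ex[H_i]}{r^i}+\frac{h+3}{r}.
\]
\end{lemma}

\begin{proof}
Note that $\sqrt{r^im_i}\le m_i/r$.
We bound three parts of $S_i$ separately.

First, condition on the nodes of all agents in earlier levels and on the parents of the nodes of all agents in $V_i$.
By (T4) and irrevocability, this fixes $\pi[V_i]$, while the last symbols in $V_i$ remain independent and uniform.
For every node that hosts agents of $O_i$, form the pair consisting of the part of $\pi[V_i]$ containing these agents and the last symbol of the node.
There are at most $r^i$ pairs, and every part occurs in at most $h$ of them.
Lemma~\ref{lem:blind} gives $\ex[|O_i|]\le(h+1)m_i/r$.

Second, the nodes that are not heavy host at most $m_i/r$ agents of $S_i\setminus O_i$ in total.

Third, let $Y_z$ be the number of agents at node $z\in[r]^i$.
The heavy nodes host at most
\[
H_i\frac{m_i}{r^i}+\sum_{z\in[r]^i}\Bigl|Y_z-\frac{m_i}{r^i}\Bigr|
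\]
agents.
Each $Y_z$ has mean $m_i/r^i$ and variance at most $m_i/r^i$.
Thus, the sum has expectation at most $\sqrt{r^im_i}\le m_i/r$.
Adding the three bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:IS}
Let $\alg$ be a randomized online algorithm.
\begin{enumerate}
\item For every $n\ge32$, there is a strict symmetric instance with $n$ agents on which the expected number of IS-content agents is $O(n\log\log n/\log n)$.
\item For symmetric AEGs, it holds that $w_{\mathrm{IS}}(\alg)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two tree games, both with $L=r$.
\begin{itemize}
\item In the \emph{weighted game}, $r$ is the largest integer with $r^{r+3}\le n$.
Every level has size $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$, which is at least $r^{r+2}$.
Friends in levels $i\le j$ have utility $n^j$ for each other, and enemies have utility $-n^{r+1}$.
\item In the \emph{AEG}, $r\ge2$ is arbitrary, $m_1=r^3$, and $m_j=r^{j+2}n_{j-1}$ for $j\ge2$.
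\end{itemize}
Fix a deterministic algorithm with output $\pi$.
Let $S_i$ be the set of IS-content agents in $V_i$, and let $O_i$ consist of those whose coalition contains an agent of a later level.

In both games, an agent who is with an enemy has negative utility and can deviate to a singleton coalition.
Hence, content agents are only with friends.
Suppose that content agents $v$ and $w$ at the same node are in different coalitions, where $u_v(\pi)\le u_w(\pi)$.
By (T1), all members of $\pi(w)$ are friends of $v$, so the move in \eqref{eq:twins} is an IS deviation, a contradiction.
Furthermore, the agents of $O_i$ in one coalition have a common friend in a later level and, by (T3), are at the same node.
Thus, Lemma~\ref{lem:tree} applies with $h=1$.

\begin{claim}\label{cl:antichain}
No heavy node is a proper ancestor of another heavy node.
\end{claim}

\begin{proof}\renewcommand\qedsymbol{$\vartriangleleft$}
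Suppose that there are such nodes at depths $i<j$.
Choose agents $v\in S_i\setminus O_i$ and $w\in S_j\setminus O_j$ at these nodes.
Since $\pi(v)\subseteq V_1\cup\dots\cup V_i$, we have $\pi(v)\ne\pi(w)$.
The coalition $\pi(w)$ consists of $w$ and friends of $w$.
By (T2), all of them are friends of $v$ and permit $v$ to join.

In the weighted game, $u_v(\pi)\le(n-1)n^i<n^j$, whereas joining $\pi(w)$ yields at least $u(v,w)=n^j$.
In the AEG, $u_v(\pi)<n_i$.
The coalition $\pi(w)$ contains all content agents at the node of $w$, so joining it yields at least $m_j/r^{j+1}=rn_{j-1}>n_i$.
In both games, $v$ has an IS deviation, a contradiction.
\end{proof}

A uniformly random root-to-leaf path contains $\sum_iH_i/r^i$ heavy nodes on average.
By Claim~\ref{cl:antichain}, this sum is at most one.
Summing the bound of Lemma~\ref{lem:tree} over the $r$ levels gives
\[
\sum_{i=1}^r\frac{\ex[|S_i|]}{m_i}\le1+r\cdot\frac4r=5.
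\]
In the weighted game, the expected number of content agents is therefore at most $5\lceil n/r\rceil$, where $r=\Theta(\log n/\log\log n)$.
Yao's principle with unit weights proves the first statement.
In the AEG, we give every agent in $V_i$ the weight $1/(rm_i)$.
These weights sum to one, so $w_{\mathrm{IS}}(\alg)\le5/r$ for every $r\ge2$.
\end{proof}

\subsection{Nash Stability}

Theorem~\ref{thm:IS} carries over to Nash stability.
Since nobody can veto a Nash deviation, we can strengthen it in two directions.
First, the fraction of content agents can be made polynomially small.
The idea is to let utilities grow so fast that agents judge a coalition by its most recent member.

\begin{theorem}\label{thm:NScount}
For every randomized online algorithm and every $n\ge2$, there is a strict symmetric instance with $n$ agents on which the expected number of NS-content agents is $O(\sqrt n\log n)$.
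\end{theorem}

\begin{proof}
Agents $1,\dots,n$ arrive in this order.
Let $p:=\ln n/\sqrt n$, $J:=\lceil3\sqrt n\rceil$, and $B:=2n$.
Independently for all $s<t$, set $u(s,t)=B^t$ with probability $p$ and $u(s,t)=-B^t$ otherwise.
Fix a deterministic algorithm with output $\pi$.
Number its coalitions $C_1,C_2,\dots$ so that their last members satisfy $\ell_1>\ell_2>\cdots$.

For every agent $v<\ell_k$, we have
\[
\bigl|u_v(C_k\cup\{v\})-u(v,\ell_k)\bigr|<nB^{\ell_k-1}=B^{\ell_k}/2.
\]
Consequently, every content agent $v\in C_j$ has two properties.
\begin{enumerate}
\item[(a)] Either $v=\ell_j$ or $v$ is a friend of $\ell_j$.
Otherwise, $u_v(\pi)<0$.
\item[(b)] For all $k<j$, agent $v$ is an enemy of $\ell_k$.
Otherwise, joining $C_k$ yields more than $B^{\ell_k}/2\ge nB^{\ell_j}>u_v(\pi)$.
\end{enumerate}

Let $\mathcal E_1$ be the event that there is a friendship between every two disjoint sets of $J$ agents.
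As $pJ\ge3\ln n$, it fails with probability at most $n^{2J}e^{-pJ^2}\le n^{-J}\le1/n$.

Let $\mathcal E_2$ be the event that every agent $t$ has at most $2p|C|+3\ln n$ friends in every coalition $C$ as it stands just before $t$ arrives.
Given the input before $t$, the number $X$ of these friends is binomial with $\ex[e^X]=(1+(e-1)p)^{|C|}\le e^{2p|C|}$.
By Markov's inequality, $X$ exceeds the bound with probability at most $n^{-3}$.
There are $n$ arrivals and fewer than $n$ coalitions at each of them, so $\mathcal E_2$ fails with probability at most $1/n$.

Suppose that both events hold.
By (a) and $\mathcal E_2$, the coalitions with index at most $J$ contain at most $J+2pn+3J\ln n$ content agents.
By (b), every other content agent is an enemy of all of $\ell_1,\dots,\ell_J$.
By $\mathcal E_1$, there are fewer than $J$ such agents.
Accounting for the failure events, the expected number of content agents is at most
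\[
2J+2pn+3J\ln n+2=O(\sqrt n\log n).
\]
Yao's principle completes the proof.
\end{proof}

Second, the per-agent guarantee vanishes for any two fixed utility values of opposite sign.
This contrasts with the guarantee of one half in AFGs, where the positive value grows with $n$.
We return to tree games.
Content agents may now tolerate enemies, so a path can contain several heavy nodes.
However, utilities strictly decrease along these nodes and remain nonnegative.
The first heavy node therefore limits how many can follow, and we choose a tree that is much deeper than this limit.

\begin{theorem}\label{thm:NStwo}
Fix rationals $x,y>0$.
Every randomized online algorithm $\alg$ for symmetric $\{-y,x\}$-ASHGs has $w_{\mathrm{NS}}(\alg)=0$.
\end{theorem}

\begin{proof}
Let $K:=\lceil2x/y\rceil$ and $r\ge2$.
Define an infinite sequence of sizes by $m_1:=r^3$ and $m_j:=Kr^{j+2}n_{j-1}$.
Next, define consecutive intervals $E_1,\dots,E_r$ of levels, called \emph{epochs}.
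We set $E_1:=\{1\}$ and, if $E_k$ ends with level $e_k$, we let $E_{k+1}$ consist of the next $(K+1)n_{e_k}$ levels.
The lengths of the epochs are increasing.
Consider the tree game with $L=e_r$ and utilities $x$ for friends and $-y$ for enemies.

Fix a deterministic algorithm with output $\pi$, and let $S_i$ be the set of NS-content agents in $V_i$.
These agents have nonnegative utility.
By \eqref{eq:twins}, those at the same node are in the same coalition.
Let $O_i$ consist of the agents in $S_i$ whose coalition contains at least $Kn_i$ agents of later levels.

Consider an agent $v\in O_i$.
Suppose that $\pi(v)$ contains $t$ agents of later levels, of whom $f$ are friends of $v$.
Since $t\ge Kn_i$, we have $xn_i\le yt/2$ and therefore
\[
0\le u_v(\pi)\le xn_i+xf-y(t-f)\le(x+y)f-\frac{yt}2.
\]
Hence, $f\ge t/(K+2)$.
By (T3), agents at different nodes of depth $i$ have disjoint sets of later friends.
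Thus, Lemma~\ref{lem:tree} applies with $h=K+2$.

\begin{claim}\label{cl:descent}
If the first heavy node on a root-to-leaf path has depth $i$, then the path contains at most $(K+1)n_i$ heavy nodes.
\end{claim}

\begin{proof}\renewcommand\qedsymbol{$\vartriangleleft$}
Let the heavy nodes on the path have depths $i=i_1<\dots<i_s$.
Choose an agent $v_k\in S_{i_k}\setminus O_{i_k}$ at each of them.
Let $k<s$ and $j:=i_{k+1}$.
The coalition $\pi(v_{k+1})$ contains at least $m_j/r^{j+1}\ge Kn_{i_k}$ agents of level $j$.
As $v_k\notin O_{i_k}$, agent $v_k$ is not in this coalition.
By (T2), $v_k$ values every third agent at least as much as $v_{k+1}$ does.
Since $v_k$ is content, it follows that
\[
u_{v_k}(\pi)\ge u_{v_k}\bigl(\pi(v_{k+1})\cup\{v_k\}\bigr)\ge u_{v_{k+1}}(\pi)+x.
\]
Together with $u_{v_s}(\pi)\ge0$, this gives $(s-1)x\le u_{v_1}(\pi)\le(|\pi(v_1)|-1)x$.
Finally, $v_1\notin O_i$ implies $|\pi(v_1)|\le(K+1)n_i$.
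\end{proof}

Give every level $i\in E_k$, and every node of depth $i$, the weight $\mu_i:=1/(r|E_k|)$.
Then $\sum_i\mu_i=1$.
Consider a path whose first heavy node lies in epoch $E_k$.
Its heavy nodes in $E_k$ have total weight at most $1/r$.
If $k<r$, then by Claim~\ref{cl:descent} it has at most $|E_{k+1}|$ heavy nodes in later epochs, each of weight at most $1/(r|E_{k+1}|)$.
Hence, the heavy nodes on any path have total weight at most $2/r$.
Averaging over all paths yields $\sum_i\mu_iH_i/r^i\le2/r$, and Lemma~\ref{lem:tree} gives
\[
\sum_{i=1}^L\mu_i\frac{\ex[|S_i|]}{m_i}\le\frac2r+\frac{K+5}r.
\]
Yao's principle with weight $\mu_i/m_i$ for every agent in $V_i$ shows that $w_{\mathrm{NS}}(\alg)\le(K+7)/r$.
As $K$ is fixed and $r$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Group Stability}

It remains to treat the core and the strict core.
An agent who is not CR-content is not SCR-content either, so it suffices to consider the core.
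Following \citet{BuRo25}, we use only games with a nonempty strict core.
Two rounds of arrivals are enough here, because a blocking coalition need not be formed by the algorithm.

\begin{theorem}\label{thm:core}
Fix rationals $x,y>0$.
Let $\alg$ be a randomized online algorithm for symmetric $\{-y,x\}$-ASHGs with a nonempty strict core, or for symmetric AEGs with a nonempty strict core.
Then $w_{\mathrm{CR}}(\alg)=w_{\mathrm{SCR}}(\alg)=0$.
\end{theorem}

\begin{proof}
Let $r\ge2$, $m:=r^3$, and $M:=2m\lceil x/y\rceil$.
For AEGs, we take $M=2m$, $x=1$, and $y=n=m+rM$, which is consistent with this definition.
A set $A$ of $m$ mutual friends arrives first.
Each has an independent uniform symbol from $[r]$, and $A_c$ is the set of agents with symbol $c$.
Then sets $B_1,\dots,B_r$ of $M$ agents each arrive.
The friends of an agent in $B_c$ are the other agents in $A_c\cup B_c$.
All remaining pairs are enemies.

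The partition $\{A_c\cup B_c\colon c\in[r]\}$ is in the strict core.
Indeed, every agent in $B_c$ is in their unique best coalition and so belongs to no weakly blocking coalition.
A coalition within $A$ yields less than $xM$, while every agent in $A$ has utility at least $xM$.

Fix a deterministic algorithm with output $\pi$.
Call an agent \emph{rich} if their utility is at least $xM$.
A rich agent in $A_c\cup B_c$ is with at least $M$ friends.
Their coalition thus contains at least $M+1-m>M/2$ agents of $B_c$.
Hence, all rich agents in $A_c\cup B_c$ belong to the same coalition, which we denote by $D_c$ if there are any.
These coalitions are distinct: if $D_c=D_{c'}$ for $c\ne c'$, then every agent of $A_c\cup B_c$ in it has utility less than $x(M+m)-yM/2\le xM$.

\begin{claim}\label{cl:core}
If $A_c$ contains a CR-content agent, then $D_c$ exists and $A_c$ contains at most $2|D_c\cap A_c|$ CR-content agents.
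\end{claim}

\begin{proof}\renewcommand\qedsymbol{$\vartriangleleft$}
The rich agents of $A_c$ lie in $D_c\cap A_c$.
Let $Y$ be the set of the other agents in $A_c$.
If none of them is content, we are done.
Otherwise, $B_c\cup Y$ does not block $\pi$.
This coalition gives every member the utility $x(M-1+|Y|)\ge xM$, which is a gain for all agents in $Y$.
So some $b\in B_c$ has $u_b(\pi)\ge x(M-1+|Y|)$.
Then $b$ is rich, and $D_c=\pi(b)$ contains at least $|Y|$ agents of $A_c$.
\end{proof}

The partition $\pi[A]$ does not depend on the symbols.
Apply Lemma~\ref{lem:blind} with $h=1$ and $q=r$ to the pairs $(D_c\cap A,c)$ for which $D_c$ exists and meets $A$.
By Claim~\ref{cl:core}, the expected number of content agents in $A$ is at most $2(m/r+\sqrt{rm})=4m/r$.
Yao's principle with uniform weights on $A$ gives $w_{\mathrm{CR}}(\alg)\le4/r$ for every $r\ge2$.
\end{proof}

This construction needs $M\ge2mx/y$ and hence does not cover AFGs.
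For these, we adapt the game from Theorem~\ref{thm:PO}, which even bounds the number of content agents.
Every AFG has a nonempty strict core \citep{DBHS06}.

\begin{theorem}\label{thm:coreAFG}
For every randomized online algorithm and every $n\ge8$, there is a symmetric AFG instance with $n$ agents on which the expected number of CR-content agents is $O(n^{2/3})$.
\end{theorem}

\begin{proof}
Take the agents, arrival order, and symbols from the proof of Theorem~\ref{thm:PO}.
Utilities are now $n$ between $A_c$ and $b_c$, and $-1$ for all other pairs.
Fix a deterministic algorithm with output $\pi$, and let $I_c:=A_c\cap\pi(b_c)$.
Agents in $A_c\setminus I_c$ have utility at most zero and gain in every coalition that contains $b_c$.

If $|A_c\setminus I_c|>|I_c|$, then $\{b_c\}\cup(A_c\setminus I_c)$ blocks $\pi$.
Otherwise, $|A_c|\le2|I_c|$.
In both cases, $A_c$ contains at most $2|I_c|$ content agents.

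Moreover, suppose that $\pi(b_c)$ contains at least three hubs.
Then $\{b_c\}\cup I_c\cup\{a\}$ blocks $\pi$ for every $a\in A_c$.
Indeed, the agents in $\{b_c\}\cup I_c$ keep their friends, lose at least two enemies, and acquire at most one.
So $A_c$ contains no content agent.

Apply Lemma~\ref{lem:blind} with $h=2$ and $q=r$ to the pairs $(\pi(b_c)\cap A,c)$ for which $\pi(b_c)$ meets $A$ and contains at most two hubs.
The expected number of content agents, including hubs, is at most $r+2(2n/r+\sqrt{rn})=O(n^{2/3})$.
Yao's principle completes the proof.
\end{proof}

\section{Conclusion}

We have examined how much of the impossibility of online stability remains when agents are considered one at a time.
For CIS in all ASHGs and CNS in symmetric ASHGs, the best possible promise is one half, both for each agent and, asymptotically, on average.
For the five other concepts, not even a small constant fraction of content agents can be guaranteed in symmetric games.
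The negative cases of \citet{BuRo25} thus differ considerably in severity.

Several questions remain open.
We have not determined the per-agent IS guarantee in symmetric FEGs, FENGs, and AFGs; for FEGs and FENGs, we do not know whether it is positive.
Our zero guarantees for AEGs and for two fixed utility values use unequal weights on the agents, so they do not rule out a constant expected fraction of content agents in these classes.
Finally, we have no algorithms that match our sublinear bounds.
In particular, it would be interesting to know whether $n/(\log n)^{O(1)}$ agents can be kept IS-content in expectation in every symmetric game.

\end{document}
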